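# Asymptotics of Bayes-Optimal Inference in Narrow Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep convolutional networks are common priors in inverse problems, but their exact analysis has required the number of channels to diverge. We study nonlinear networks of any fixed depth with any fixed number of channels, even one, whose kernels are random and long. We derive an exact formula for the mutual information between the latent signal and the observations, in the limit where the kernels are short compared with the signal length $T$. Away from phase transitions, the formula also gives the Bayes risk in every layer. We then show that once a vanishing fraction of the latent signal is known, an algorithm with $O(T\log T)$ operations attains this risk. Convolution itself supplies the spatial coupling that moves message passing past its suboptimal fixed points.

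## 1 Introduction

Many inverse problems are solved by modeling the unknown signal as the output of a convolutional network (Bora et al., 2017). Two questions arise for such a model. What is the smallest error that any estimator can achieve? Can an efficient algorithm achieve it?

For fully connected networks with Gaussian weights, a replica formula answers the first question. The answer to the second is believed to be negative in general, because message passing can stall at a suboptimal fixed point.

Much less is known for convolutions. Sahraee-Ardakan et al. (2021) found the error of ridge regression for one layer with long Gaussian kernels and many channels. They asked for a theory that covers general estimators and deep convolutional priors. Their method separates the problem by frequency, which is impossible once there is a non-Gaussian prior or an activation. With few channels there is a further difficulty: an operator of dimension of order $T$ contains far fewer than $T$ random numbers.

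**Summary of Contributions.** We answer both questions for networks with a fixed number of channels and long kernels. Theorem 1 gives the mutual information as a finite-dimensional variational formula. It holds at every noise level and does not assume that the fixed point is unique. Theorem 2 shows that, given a short known padding, expectation propagation reaches the *global* minimizer of this formula in near-linear time. Corollary 1 concludes that it is then Bayes-optimal away from phase transitions.

**Prior Work.** The replica formula for dense multi-layer models was proposed by Manoel et al. (2017). It was proved for two layers by Gabrié et al. (2018) and for any depth by Chen and Xia (2021). Formulas and algorithms for orthogonally invariant weights appear in Reeves (2017), Gabrié et al. (2018) and Pandit et al. (2020). Those models have freely independent layers, which convolutional layers with few channels are not (Section 5).

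The closest work is Daniels et al. (2022). They prove state evolution for multi-layer approximate message passing with convolutional weights, using a mapping to spatially coupled matrices. In their limit the channel counts diverge while the signal and kernel lengths stay fixed, and they recover the recursion of the dense model. They do not determine the Bayes risk.

Several ideas used below come from earlier work.

- The algorithm and the form of the potential come from expectation consistent inference (Opper and Winther, 2005) and from OAMP/VAMP (Ma and Ping, 2017; Rangan et al., 2019).
- Threshold saturation is due to Kudekar et al. (2011). It was developed for specially designed sensing matrices by Krzakala et al. (2012), Donoho et al. (2013) and Takeuchi (2022). We adapt the shift argument of Donoho et al. (2013) and Yedla et al. (2012).
- Barbier et al. (2017) use spatial coupling to prove a replica formula.
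- Our central limit argument is related to the diagram methods for structured matrices of Dudeja et al. (2022) and Gorini et al. (2026). It also draws on the graph bounds of Mingo and Speicher (2012) and the contraction criterion of Nualart and Peccati (2005).

**Notation.** We write $\preceq$ for the positive semidefinite order, and call two matrices *comparable* if one is $\preceq$ the other. Mutual information is $\mathsf I(\cdot\,;\cdot)$ and the identity matrix is $I$. To observe $w$ *with precision* $R\succeq0$ means to observe $R^{1/2}w+\mathcal N(0,I)$, or equivalently $Rw+\mathcal N(0,R)$. Constants $C$ do not depend on the signal or kernel length.

## 2 Problem Formulation

Time is indexed by $t\in\mathbb Z_T$. Fix a depth $D\ge1$ and channel counts $n_0,\dots,n_D$. The latent signal $x^0_t\in\mathbb R^{n_0}$ has i.i.d. entries with an arbitrary law $P_0$ of mean zero and variance one. The network is
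$$
z^l_t=\sum_{s=0}^{k-1}K^l_s\,x^{l-1}_{t-s}\quad(1\le l\le D),\qquad x^l_t=\varphi_l(z^l_t)\quad(1\le l<D).\tag{1}
$$
The kernels $K^l_s\in\mathbb R^{n_l\times n_{l-1}}$ are known and have independent $\mathcal N(0,1/(kn_{l-1}))$ entries.

Each activation $\varphi_l$ acts entrywise, is Lipschitz, and is not affine. It is shifted and scaled so that $\mathbb E\varphi_l(g)=0$ and $\mathbb E\varphi_l(g)^2=1$ for $g\sim\mathcal N(0,1)$. Write
$$
\varphi_l(z)=a_lz+b_l\psi_l(z),\qquad a_l=\mathbb E[g\varphi_l(g)],\qquad b_l=(1-a_l^2)^{1/2}>0 .
$$
Then $1,g,\psi_l(g)$ are orthonormal. Put $f^0=x^0$, $f^l=\psi_l(z^l)$, $a_0=0$ and $b_0=1$. The state of the network at time $t$ is
$$
w_t=(f^0_t;\ z^1_t,f^1_t;\ \dots;\ z^{D-1}_t,f^{D-1}_t;\ z^D_t).
$$
Let $\mathcal S$ be the cone of positive semidefinite matrices of the form
$$
R=\bigoplus_{l=0}^D R^l\otimes I_{n_l},
$$
where $R^0$ and $R^D$ are scalars and the other $R^l$ are $2\times2$. The diagonal entries of $R^l$ are called $R^l_z$ and $R^l_f$. Let $\Pi_0$ and $\Pi_D$ be the projections onto $f^0$ and $z^D$.

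For a fixed $\Theta\in\mathcal S$, the observations are
$$
y_t=\Theta^{1/2}w_t+\xi_t,
$$
with $\xi_t$ i.i.d. standard Gaussian. The main example is $\Theta=\sigma^{-2}\Pi_D$, which is noisy deconvolution of the signal $x^{D-1}$ under a generative prior. Noisy observation of an activation $x^l$ is also of this form.

The information rate is $i_{T,k}(\Theta)=T^{-1}\mathsf I(x^0;y\mid K)$. For $B\in\mathcal S$, the risk of an estimator is
$$
\mathrm{risk}_B(\hat w)=\frac1T\sum_t\mathbb E\,(\hat w_t-w_t)^{\mathsf T}B(\hat w_t-w_t).
$$
Suitable choices of $B$ give the mean squared error of any $x^l$ or $z^l$.

In the *padded model*, the estimator also knows $x^0_t$ for $2Dk$ consecutive values of $t$. We write $\mathrm{mmse}_B$ for the smallest risk in the padded model.

## 3 Main Result

### 3.1 Large System Limit

We let $k,T\to\infty$ with $k/T\to\beta\in[0,1/(2D))$. Everything else is fixed, including the channel counts. The limit is described by two finite-dimensional models.

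**The model at one time.** Let $w$ be a state vector in which the entries of $f^0$ have law $P_0$, the entries of all the $z^l$ are standard Gaussian, all these entries are independent, and $f^l=\psi_l(z^l)$. Observe $w$ with precision $R\in\mathcal S$. Let $\mathcal I(R)$ be the mutual information, and let $m_P(R)$ be the error covariance of the posterior mean.

**The model at one frequency.** Let $H_l\in\mathbb C^{n_l\times n_{l-1}}$ be independent, with i.i.d. $\mathcal{CN}(0,1/n_{l-1})$ entries. Let $A=A(H)$ be the linear map $(f^0,\dots,f^{D-1})\mapsto w$ defined by
$$
z^l=H_l(a_{l-1}z^{l-1}+b_{l-1}f^{l-1}).
$$
For $Q\in\mathcal S$, put
$$
\mathcal G(Q)=\tfrac12\,\mathbb E\log\det(I+A^*QA),\qquad m_G(Q)=\mathbb E\,A(I+A^*QA)^{-1}A^* .
$$
By the symmetries of the two models, $m_P$ and $m_G$ take values in $\mathcal S$. They are positive definite, and $m_P(0)=m_G(0)=I$.

### 3.2 Asymptotics of the Bayes Estimator

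Define the potential
$$
\Phi_\Theta(R,\Lambda)=\mathcal I(R)+\mathcal G(\Theta+\Lambda)-\tfrac12\log\det(I+R+\Lambda).
$$
A *fixed point* is a pair $(R,\Lambda)\in\mathcal S^2$ with
$$
m_P(R)=m_G(\Theta+\Lambda)=(I+R+\Lambda)^{-1}.\tag{2}
$$
Let $F(\Theta)$ be the minimum of $\Phi_\Theta$ over all fixed points, and call a fixed point that attains it a *minimizer*. Lemma 2 shows that minimizers exist.

**Theorem 1.** For every $\Theta\in\mathcal S$,
$$
\limsup_{k\to\infty}\,|i_{T,k}(\Theta)-F(\Theta)|\le C\beta ,
$$
where $C$ does not depend on $\beta$. In particular, $i_{T,k}(\Theta)\to F(\Theta)$ whenever $k\to\infty$ and $k/T\to0$.

The second theorem uses the following condition.

> **(A)** Either $\Theta\succ0$, or $\Theta^D>0$ and $a_1,\dots,a_{D-1}\neq0$.

It holds in the main example whenever the activations are monotone, as ReLU, leaky ReLU and tanh are.

**Theorem 2.** Assume (A). There is a minimizer $(R_*,\Lambda_*)$, with $m_*=m_P(R_*)$, for which the following hold in the padded model for all $\beta>0$ and $B\in\mathcal S$.

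(a) For every $\varepsilon>0$, there is a randomized algorithm using $O(T\log T)$ arithmetic operations such that
$$
\limsup_{k\to\infty}\mathrm{risk}_B(\hat w)\le\operatorname{tr}(Bm_*)+\varepsilon .
$$

(b) If $\operatorname{tr}(Bm_P(R))$ has the same value at all minimizers, then
$$
\lim_{\beta\to0}\limsup_{k\to\infty}|\mathrm{mmse}_B-\operatorname{tr}(Bm_*)|=0 .
$$

**Corollary 1.** Under (A), the limiting Bayes risk is $\operatorname{tr}(Bm_*)$, and the algorithm attains it within any prescribed accuracy, in each of these cases:

- the minimizer is unique, and $B$ is arbitrary;
- $\Theta$ lies outside a Lebesgue null subset of $\mathcal S$, and $B$ is arbitrary;
- $\Theta=\sigma^{-2}\Pi_D$, $B=\Pi_D$, and $\sigma$ lies outside a countable set.

**Remark 1.** The padding is a fraction $2D\beta$ of the latent signal. Theorem 1 does not need it. Without padding, the state evolution started from no information converges to the least informative solution of (2), which need not be a minimizer.

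**Remark 2.** The constant in the running time depends on the model, on $\beta$ and on $\varepsilon$. We do not estimate it.

## 4 Proof

### 4.1 Proof overview

The algorithm alternates two steps. The first is linear estimation in the network obtained by replacing $f^0,\dots,f^{D-1}$ with white Gaussian noise. The second is nonlinear estimation at each time separately. Their precisions vary with $t/k$ and follow a deterministic recursion (Lemmas 3 and 6).

A determinant identity of Szegő type (Lemma 4) shows that, in this recursion, the state $R_*$ spreads from the padding to the whole signal (Lemma 5). This bounds the Bayes risk from above. Integrating that bound from no information, and again towards full information, gives matching bounds on the mutual information.

We use the I-MMSE relation (Palomar and Verdú, 2006). For a square-integrable vector observed with precision $R$, the derivative of the mutual information in a direction $B$ is $\frac12\operatorname{tr}(Bm)$, where $m$ is the error covariance. In particular $\nabla\mathcal I=m_P/2$. Direct differentiation gives $\nabla\mathcal G=m_G/2$.

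### 4.2 Main Technical Lemmas

Define
$$
\Gamma_P(R)=m_P(R)^{-1}-I-R,\qquad\Gamma_G(Q)=m_G(Q)^{-1}-I-Q .
$$
Equation (2) says that $\Lambda=\Gamma_P(R)$ and $R=\Theta+\Gamma_G(\Theta+\Lambda)$.

**Lemma 1 (Extrinsic precisions).**

(a) $\Gamma_P$ and $\Gamma_G$ are continuous nondecreasing maps from $\mathcal S$ to $\mathcal S$.

(b) If $\Lambda=\Gamma_P(R)$ and $R'$ is comparable with $R$, then $\Phi_\Theta(R',\Lambda)\le\Phi_\Theta(R,\Lambda)$. If $R=\Theta+\Gamma_G(\Theta+\Lambda)$ and $\Lambda'$ is comparable with $\Lambda$, then $\Phi_\Theta(R,\Lambda')\le\Phi_\Theta(R,\Lambda)$.

(c) In the model at one time, let $r=Rw+n$ with independent $n\sim\mathcal N(0,R)$, and let $\eta(r;R)=\mathbb E[w\mid r]$. Then
$$
m_P(R)^{-1}\eta(r;R)-r=\Gamma_P(R)w+e,
$$
where $e$ is centered, is uncorrelated with $w$ and $n$, and has covariance $\Gamma_P(R)$.

*Proof.* (a) Precision $R+B$ amounts to two independent observations, with precisions $R$ and $B$. Take the posterior mean given the first and correct it linearly using the second. This shows $m_P(R+B)\preceq(m_P(R)^{-1}+B)^{-1}$, which is monotonicity. The same argument applies to $m_G$, the error covariance for $w=Af$ with $f$ standard complex Gaussian and $H$ known. Both maps vanish at zero, and continuity is that of the error covariances.

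(b) Along the segment $R_\tau=R+\tau(R'-R)$, the derivative of $\Phi_\Theta(R_\tau,\Lambda)$ is
$$
\tfrac12\operatorname{tr}\Big[\big((I+R_\tau+\Gamma_P(R_\tau))^{-1}-(I+R_\tau+\Lambda)^{-1}\big)(R'-R)\Big].
$$
By (a) the two factors are semidefinite with opposite signs, so this is at most zero. The second claim is proved in the same way.

(c) Let $m=m_P(R)$ and $\delta=\eta(r;R)-w$, so that $e=m^{-1}\delta+w-n$. The orthogonality principle gives $\mathbb E\delta w^{\mathsf T}=-m$ and $\mathbb E\delta n^{\mathsf T}=mR$. Hence $\mathbb Eew^{\mathsf T}=\mathbb Een^{\mathsf T}=0$ and $\mathbb Eee^{\mathsf T}=(I-m-Rm)m^{-1}=\Gamma_P(R)$. ∎

Let $I_0(s)$ be the mutual information when a scalar with law $P_0$ is observed with precision $s$. Put $\Lambda^\flat=\Gamma_P(\Theta+\Gamma_G(\Theta))$. By monotonicity, every fixed point has $\Lambda\succeq\Lambda^\flat$.

**Lemma 2 (The variational formula).**

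(a) The fixed points form a nonempty compact set, bounded uniformly for $\Theta$ in bounded sets.

(b) If $(R,\Lambda)$ is a minimizer at $\Theta$ and $\Theta'$ is comparable with $\Theta$, then
$$
F(\Theta')\le F(\Theta)+\tfrac12\operatorname{tr}\big((\Theta'-\Theta)\,m_P(R)\big).
$$

(c) $F(0)=0$, and $F(\Theta+s\Pi_0)\le n_0I_0(s)+o(1)$ as $s\to\infty$.

(d) Under (A), $(\Theta+\Lambda^\flat)^l_z>0$ for $1\le l\le D$.

The proof is in Appendix A. Since $m_P\preceq I$, part (b) shows that $F$ is Lipschitz. It also shows that $s\mapsto F(\Theta+sB)$ is concave for $B\in\mathcal S$. Wherever this function is differentiable, its derivative equals $\frac12\operatorname{tr}(Bm_P(R))$ for every minimizer at $\Theta+sB$.

For the rest of this subsection, assume (A) and choose a minimizer $(R_*,\Lambda_*)$ with the smallest $\operatorname{tr}R_*$. No other minimizer then has $R\preceq R_*$.

Take $T=Lk$ for a fixed integer $L$, and identify the circle $\mathbb T_L=\mathbb R/L\mathbb Z$ with $(-L/2,L/2]$. A *profile* is a uniform limit of left-continuous step functions. A profile $\lambda$ defines the sequence $\Lambda_t=\lambda(t/k)$, which we also regard as a block diagonal matrix.

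Equation (1) can be written $w=\mathbf Af$, with $\mathbf A$ block circulant. Define
$$
G(\Lambda)=\mathbf A\big(I+\mathbf A^{\mathsf T}(\Theta+\Lambda)\mathbf A\big)^{-1}\mathbf A^{\mathsf T}.
$$
This would be the posterior covariance of $w$ if $f$ were white Gaussian noise and each $w_t$ were observed with precision $\Theta+\Lambda_t$. In Lemmas 3 to 5, all sequences and profiles take values in $\{\Lambda\in\mathcal S:\Lambda^\flat\preceq\Lambda\preceq\Lambda_*\}$.

**Lemma 3 (The linear step).**

(a) $\|G(\Lambda)\|_{\rm op}\le C$. For every profile $\lambda$ on $\mathbb T_L$, there is a continuous $\mathcal R_L[\lambda]:\mathbb T_L\to\mathcal S$ such that, in probability,
$$
\max_t\big|G_{tt}-(I+\mathcal R_L[\lambda]+\lambda)^{-1}(t/k)\big|\to0 .
$$

(b) Given $\varepsilon,V>0$, there is a $C$, independent of $L$, for which the following holds for all large $k$. If $\Lambda,\Lambda'$ have total variation at most $V$ and $\Lambda_t=\Lambda'_t$, then $\mathbb E|G_{ts}(\Lambda)|\le\varepsilon$ for all $s\ne t$, and
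$$
\mathbb E|G_{tt}(\Lambda)-G_{tt}(\Lambda')|\le\varepsilon+\frac Ck\sum_{|s-t|\le Ck}|\Lambda_s-\Lambda'_s| .
$$

(c) If $\lambda$ is a profile of bounded variation on $\mathbb R$, then $\mathcal R_L[\lambda]$ converges locally uniformly, as $L\to\infty$, to a function $\mathcal R[\lambda]$. The maps $\mathcal R_L$ and $\mathcal R$ are nondecreasing, commute with translations, and are Lipschitz in the supremum norm uniformly in $L$. They send a constant $\Lambda$ to $\Theta+\Gamma_G(\Theta+\Lambda)$. For profiles of variation at most $V$, both satisfy
$$
|\mathcal R[\lambda](u)-\mathcal R[\lambda'](u)|\le\varepsilon+C\int_{u-C}^{u+C}|\lambda-\lambda'|,\qquad C=C(\varepsilon,V).\tag{3}
$$

The proof is in Appendix B. We have no explicit formula for $\mathcal R$. The next identity takes its place.

**Lemma 4 (A Szegő-type identity).** Let $\lambda$ be a step profile on $\mathbb R$ with values $\lambda_0\succeq\dots\succeq\lambda_q$, from left to right, and jumps at $u_1<\dots<u_q$. Then
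$$
\mathcal G(\Theta+\lambda_0)-\mathcal G(\Theta+\lambda_q)=\frac12\sum_{i=1}^q\log\frac{\det(I+\mathcal R[\lambda](u_i)+\lambda_{i-1})}{\det(I+\mathcal R[\lambda](u_i)+\lambda_i)} .
$$

*Proof.* For $1\le t\le T$, put $\Lambda^j_t=\lambda((t-j)/k)$, and let
$$
E_j=\tfrac12\,\mathbb E\log\det\big(I+\mathbf A^{\mathsf T}(\Theta+\Lambda^j)\mathbf A\big).
$$
As $j$ runs from $-Ck$ to $T+Ck$, the sequence $\Lambda^j$ changes from the constant $\lambda_q$ to the constant $\lambda_0$. For constant sequences the determinant factors over frequencies. By (8) in Appendix B, the total change in $E_j$, divided by $T$, tends to the left side of the identity.

Passing from $j$ to $j+1$ changes at most $q$ sites, the $i$th from $\lambda_i$ to $\lambda_{i-1}$. Thus
$$
E_{j+1}-E_j=\tfrac12\,\mathbb E\log\det(I+\Delta\widehat G),
$$
where $\Delta=\operatorname{diag}(\lambda_{i-1}-\lambda_i)$ and $\widehat G$ is the restriction of $G(\Lambda^j)$ to those sites. These increments are bounded.

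Suppose $C_\varepsilon k\le j\le T-C_\varepsilon k$, with $C_\varepsilon$ large. Rotate the circle by $j$ and apply Lemma 3(a,b). They show that $\widehat G$ is within $O(\varepsilon)$, in mean, of the block diagonal matrix with blocks $(I+\mathcal R_L[\lambda](u_i)+\lambda_i)^{-1}$. Sum over $j$ and divide by $T$. Then let $k\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in that order. ∎

We now define the state evolution on $\mathbb T_L$. Call $(-L/2,0]$ the *seed*. On the seed, set $\lambda^j_L=\Lambda_*$ for all $j$. Elsewhere, set
$$
\lambda_L^0=\Lambda^\flat,\qquad\lambda_L^{j+1}=\Gamma_P(R_L^j),\qquad\text{where }R_L^j=\mathcal R_L[\lambda_L^j].\tag{4}
$$

**Lemma 5 (Threshold saturation).** For every $N$ and $\varepsilon>0$, there is a $j$ such that $|R^j_L-R_*|\le\varepsilon$ on $[0,N]$ for all large $L$.

*Proof.* First run (4) on $\mathbb R$, with the map $\mathcal R$ and the seed $(-\infty,0]$. By induction, $\lambda^j(u)$ lies between $\Lambda^\flat$ and $\Lambda_*$, is nonincreasing in $u$, and is nondecreasing in $j$. The variations are therefore uniformly bounded.

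By (3), the functions $R^j$ are equicontinuous and converge locally uniformly to $R=\mathcal R[\lambda]$, where $\lambda=\lim_j\lambda^j$. The function $R$ is continuous, nonincreasing and $\preceq R_*$, and $\lambda=\Gamma_P(R)$ on $(0,\infty)$. Comparing $\lambda$ with the constant $\lambda(\infty)$ in (3) shows that $(R(\infty),\lambda(\infty))$ is a fixed point.

We show that this fixed point is a minimizer. Choose $0=u_1<\dots<u_q$, and put $R_0=R_*$, $R_i=R(u_i)$ and $\lambda_i=\Gamma_P(R_i)$. Since $R_i\preceq R_{i-1}$, Lemma 1(b) gives
$$
\begin{aligned}
\Phi_\Theta(R_{i-1},\lambda_{i-1})&\ge\Phi_\Theta(R_i,\lambda_{i-1})\\
&=\Phi_\Theta(R_i,\lambda_i)+\mathcal G(\Theta+\lambda_{i-1})-\mathcal G(\Theta+\lambda_i)-\frac12\log\frac{\det(I+R_i+\lambda_{i-1})}{\det(I+R_i+\lambda_i)} .
\end{aligned}
$$
Let $\tilde\lambda$ be the step profile with these values and jumps. Sum over $i$ and apply Lemma 4 to $\tilde\lambda$. The $i$th logarithm is Lipschitz in $R_i$ with constant $C|\lambda_{i-1}-\lambda_i|$, and these constants have a bounded sum. Therefore
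$$
\Phi_\Theta(R_*,\Lambda_*)\ge\Phi_\Theta(R_q,\lambda_q)-C\|\mathcal R[\tilde\lambda]-\mathcal R[\lambda]\|_\infty .
$$
Refine the partition and let $u_q\to\infty$. Then $\tilde\lambda\to\lambda$ uniformly, so the last term vanishes and $(R(\infty),\lambda(\infty))$ is a minimizer. Since $R(\infty)\preceq R_*$, our choice of $R_*$ forces equality. Hence $R\equiv R_*$.

It remains to show that $R_L^j\to R^j$ locally uniformly as $L\to\infty$, for fixed $j$. Suppose inductively that $\lambda^j_L\to\lambda^j$ locally uniformly. The profile $\lambda^j_L$ lies between the two profiles that agree with it on $(-M,M]$ and equal $\Lambda^\flat$ or $\Lambda_*$ outside. By the Lipschitz property, we may replace $\lambda^j_L$ by $\lambda^j$ on $(-M,M]$ in both, with an error that vanishes as $L\to\infty$. For large $M$, (3) puts both images within $\varepsilon$ of $\mathcal R_L[\lambda^j]$ on any given compact set. Lemma 3(c) completes the induction. ∎

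The algorithm is as follows. Suppose that $w_t$ is known for $t/k$ in the seed. Start from $p=0$, $\lambda=0$ and $R=\Theta+\Gamma_G(\Theta)$. In each round, compute
$$
\begin{aligned}
r&=(I+R+\lambda)\,G(\lambda)\,(p+\Theta^{1/2}y)-p,\qquad\hat w_t=\eta\big(r_t;R(t/k)\big),\\[2pt]
p_t^{\rm new}&=\begin{cases}m_P(R(t/k))^{-1}\hat w_t-r_t&\text{off the seed},\\ \Lambda_*w_t+\mathcal N(0,\Lambda_*)&\text{on the seed}.\end{cases}
\end{aligned}\tag{5}
$$
The later rounds use $(\lambda,R)=(\lambda_L^j,R_L^j)$ for $j=0,1,\dots$

**Lemma 6 (State evolution).** Fix $L$, $j$, an interval $J\subset\mathbb T_L$ and $\varepsilon>0$. There is an approximate implementation of (5), using $O(T\log T)$ operations, whose output satisfies
$$
\limsup_{k\to\infty}\Big|\frac1k\sum_{t/k\in J}\mathbb E(\hat w_t-w_t)(\hat w_t-w_t)^{\mathsf T}-\int_Jm_P(R_L^j(u))\,du\Big|\le\varepsilon .
$$

The proof is in Appendix C.

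### 4.3 Proof of Theorems 1 and 2

**Theorem 2(a).** Label the times by $(-Dk,T-Dk]$, so that the unknown latent variables are those in $[1,T-2Dk]$. Embed these times in a larger circle $\mathbb Z_{Lk}$, and draw independent latent variables at all the new times.

The state $w_t$ depends only on the latent variables in $(t-Dk,t]$. For $1\le t\le T-Dk$, the given $y_t$ is therefore a valid observation of the larger network. For every other $t$, the state $w_t$ can be computed and $y_t$ can be simulated. For large $L$, this gives an exact sample of the model on $\mathbb Z_{Lk}$ with $w$ known on the seed.

Apply Lemmas 5 and 6 with $J=(0,1/\beta]$. The states of the original network outside $[1,T-Dk]$ are known, so the stated bound follows.

**Theorem 1.** Let $i^\circ_{T,k}$ be the information rate conditional on the padding. The second moments of $w_t$ are uniformly bounded, because the activations are Lipschitz and each kernel is independent of its input.

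Revealing $x^0$ on an interval $S$ of length $2Dk$ changes the total mutual information by at most $\mathsf I(x_S^0;y\mid K,x^0_{S^c})$. This is at most $Ck$, since only $3Dk$ states depend on $x^0_S$. On a circle of length $TT'$, reveal one such interval in every $T$ steps. This cuts the model into $T'$ conditionally independent pieces, each with the information of the padded model of length $T$. Exchanging the roles of $T$ and $T'$, we obtain
$$
|i_{T,k}-i^\circ_{T,k}|\le\frac{Ck}T,\qquad|i^\circ_{T,k}-i^\circ_{T',k}|\le\frac{Ck}T+\frac{Ck}{T'} .\tag{6}
$$
It therefore suffices to prove that
$$
\lim_{N\to\infty}\limsup_{k\to\infty}|i^\circ_{Nk,k}(\Theta)-F(\Theta)|=0 .
$$
Both functions are uniformly Lipschitz in $\Theta$, so we may assume $\Theta\succ0$.

Suppose that $\Theta_0+\tau B\succ0$ for $0<\tau<1$. By the I-MMSE relation, the derivative of $i^\circ_{Nk,k}(\Theta_0+\tau B)$ in $\tau$ is $\frac12\mathrm{mmse}_B$. By Theorem 2(a) and Lemma 2(b), its limit superior is at most $\frac d{d\tau}F(\Theta_0+\tau B)$ for almost every $\tau$. The reverse Fatou lemma gives
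$$
\limsup_{k\to\infty}\big[i^\circ_{Nk,k}(\Theta_0+B)-i^\circ_{Nk,k}(\Theta_0)\big]\le F(\Theta_0+B)-F(\Theta_0).\tag{7}
$$

Taking $\Theta_0=0$ and $B=\Theta$ gives $\limsup_k i^\circ_{Nk,k}(\Theta)\le F(\Theta)$.

For the lower bound, take $\Theta_0=\Theta$ and $B=s\Pi_0$. Keeping only the direct observations of the latent variables shows that $i^\circ_{Nk,k}(\Theta+s\Pi_0)\ge(1-2D/N)\,n_0I_0(s)$. Hence (7) gives
$$
\liminf_{k\to\infty}i^\circ_{Nk,k}(\Theta)\ge F(\Theta)-\big[F(\Theta+s\Pi_0)-n_0I_0(s)\big]-\frac{2D}Nn_0I_0(s).
$$
Let $N\to\infty$ and then $s\to\infty$, using Lemma 2(c). This proves Theorem 1. By (6), the same bound holds for $i^\circ_{T,k}$, with $C$ uniform for $\Theta$ in bounded sets.

**Theorem 2(b).** The upper bound follows from (a). For the lower bound, let $m_s$ be the error matrix of a minimizer at $\Theta+sB$. The Bayes risk decreases as the precision increases, so
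$$
\liminf_{k\to\infty}\mathrm{mmse}_B\ge\frac2s\big[F(\Theta+sB)-F(\Theta)\big]-\frac{C\beta}s\ge\operatorname{tr}(Bm_s)-\frac{C\beta}s .
$$
Take $s=\sqrt\beta\to0$. By Lemma 2(a) and continuity, the minimizers at $\Theta+sB$ accumulate only at minimizers at $\Theta$. Thus $\operatorname{tr}(Bm_s)\to\operatorname{tr}(Bm_*)$.

**Corollary 1.** The first case is immediate. The Lipschitz function $F$ is differentiable almost everywhere, and at such a point Lemma 2(b) determines $m_P(R)$ for all minimizers. This gives the second case. The third follows in the same way, because the concave function $s\mapsto F(s\Pi_D)$ is differentiable outside a countable set. ∎

## 5 Examples

**One layer.** Take $D=1$, a single channel and $\Theta=\sigma^{-2}\Pi_1$. With $r=R^0$ and $v=1/(1+\Lambda^0)$, the potential at a fixed point becomes
$$
I_0(r)-\tfrac12\log(1+rv)+\tfrac12\int_0^\infty\log(1+vs/\sigma^2)\,e^{-s}\,ds .
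$$
This agrees with the replica prediction for an orthogonally invariant matrix whose squared singular values have the exponential law (Tulino et al., 2013).

**A generative prior with one channel.** Take $D=2$ and $n_0=n_1=n_2=1$, and write $a,b$ for $a_1,b_1$. Let $E_1,E_2$ be independent standard exponential variables, and put $M=Q^1+Q^2E_2\,(a,b)^{\mathsf T}(a,b)$, where superscripts denote layers. Then
$$
\mathcal G(Q)=\tfrac12\,\mathbb E\log\big[(1+Q^0+E_1M_{11})(1+M_{22})-E_1M_{12}^2\big].
$$
Here the analogy with orthogonally invariant weights ends. The output spectrum is $E_2(a^2E_1+b^2)$, a product of classically independent variables, with second moment $2+2a^4$. Independently rotated layers with the same singular values would give the free product, with second moment $2+a^4$.

## 6 Conclusion

**Summary.** We determined the mutual information of deep convolutional networks with a fixed number of channels and long random kernels, and their Bayes risk away from phase transitions. With a vanishing fraction of known padding, that risk is attained in near-linear time.

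**Future work.** At a fixed ratio $k/T\to\beta>0$, Theorem 1 determines the information only up to $O(\beta)$. It would be interesting to remove this error term, to treat two-dimensional and strided networks, and to decide whether the padding is necessary for efficient inference.

## A Properties of the Variational Formula

We prove Lemma 2. Let $\mathcal T_\Theta(R)=\Theta+\Gamma_G(\Theta+\Gamma_P(R))$. This map is nondecreasing in both $R$ and $\Theta$.

**(a)** We first establish three bounds:
$$
\Gamma_P(R)^l_z\le CR^l_f,\qquad\Gamma_G(Q)^l_f\le C\sum_{j>l}Q^j_z,\qquad\Gamma_G(Q)^l_z\le C\Big(1+Q^{l-1}_f+\sum_{j\ge l}Q^j_z\Big).
$$
For $l=D$, the first is read as $\Gamma_P(R)^D=0$, which holds because $z^D$ is Gaussian.

For the first bound, consider one neuron $w=(g,\psi(g))$, observed as $R^{1/2}w+\zeta$. Put $w'=(1,\psi'(g))$ and $S=-g+w'^{\mathsf T}R^{1/2}\zeta$. Gaussian integration by parts gives $\mathbb E[(\hat w-w)S]=\mathbb Ew'=(1,0)$. By Cauchy–Schwarz,
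$$
(m_P^{-1})_z\le\mathbb ES^2=1+R_z+R_f\,\mathbb E\psi'(g)^2 .
$$

For the other two, let $e$ be a coordinate vector and let $v=v(H)$ satisfy $\mathbb E[Av]=e$. Cauchy–Schwarz gives
$$
e^{\mathsf T}m_G(Q)^{-1}e\le\mathbb E\,v^*(I+A^*QA)v .
$$
If $e$ is a coordinate of $f^l$, take $v=e$. If $e$ is a coordinate of $z^l$, take $v=b_{l-1}^{-1}H_l^*e$, placed in the coordinates of $f^{l-1}$. These choices give the second and third bounds.

Now suppose $R\preceq\mathcal T_\Theta(R)$, and let $\Lambda=\Gamma_P(R)$. Going backward from layer $D$, the first two bounds control every $\Lambda^l_z$ and $R^l_f$. Going forward from layer $0$, a bound on $R^{l-1}$ gives one on $\Lambda^{l-1}$ by continuity, and the third bound then controls $R^l_z$. So all such $R$ lie in a bounded set.

The iterates of $\mathcal T_\Theta$ from $0$ increase and stay in this set, so they converge to a fixed point. The set of fixed points is closed by continuity.

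**(b)** Put $W_\Theta(R)=\Phi_\Theta(R,\Gamma_P(R))$. If $R'=\mathcal T_\Theta(R)$ is comparable with $R$, the two parts of Lemma 1(b) give
$$
W_\Theta(R)\ge\Phi_\Theta(R',\Gamma_P(R))\ge W_\Theta(R').
$$
Iterate $\mathcal T_{\Theta'}$ from a minimizer $R$ at $\Theta$. The iterates are monotone, and by the proof of (a) they converge to a fixed point at $\Theta'$. Hence $F(\Theta')\le W_{\Theta'}(R)$. Finally, by the concavity of $\mathcal G$ and (2),
$$
W_{\Theta'}(R)-W_\Theta(R)=\mathcal G(\Theta'+\Lambda)-\mathcal G(\Theta+\Lambda)\le\tfrac12\operatorname{tr}\big((\Theta'-\Theta)m_P(R)\big).
$$

**(c)** Consider any fixed point at $s\Pi_0$, and put $Q=s\Pi_0+\Lambda$. The backward induction in (a) gives $\Lambda^l_z=0$ and $R^l_f=0$ for $l\ge1$, and $R^0=s$. Thus $R$ and $Q$ are diagonal, and
$$
\mathcal I(R)=n_0I_0(s)+\sum_{l\ge1}\frac{n_l}2\log(1+R^l_z),\qquad\mathcal G(Q)=\sum_{l<D}\frac{n_l}2\log(1+Q^l_f).
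$$
The two sums cancel the determinant term in $\Phi$, so $F(s\Pi_0)=n_0I_0(s)$.

Let $m$ be the common matrix in (2). Its representation as $m_P$ gives $m^0\le1/s$ and $m^l_f\le\operatorname{Lip}(\psi_l)^2m^l_z$. Its representation as $m_G$ gives $m^l_z=a_{l-1}^2m_z^{l-1}+b_{l-1}^2m_f^{l-1}$. So $m\to0$ as $s\to\infty$, and (b) gives the claim.

**(d)** The case $\Theta\succ0$ is trivial. By monotonicity we may take $\Theta=\theta\Pi_D$ with $\theta>0$. We show that $\Lambda^\flat$ is positive definite on each layer $0<l<D$.

The identity of Lemma 1(c) holds in both models, with the same proof. It shows that $\Gamma c=0$ implies
$$
c'^{\mathsf T}\hat w=c^{\mathsf T}r\quad\text{almost surely},\qquad c'=m^{-1}c .
$$
Let $c\ne0$ be supported on neuron $i$ of layer $l$, and write $c'=(c_1,c_2)$ there.

In the model at one frequency, $c^{\mathsf T}r=0$. So $\Gamma_G(\Theta)c=0$ would make $c'^{\mathsf T}w$ uncorrelated with $z^D$ given $H$. This means that
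$$
a_{l+1}\cdots a_{D-1}\,H_D\cdots H_{l+1}\,(c_1a_lS_l+c_2b_lI)\,e_i=0\quad\text{almost surely},
$$
where $S_l=\mathbb E[z^lz^{l*}\mid H]$. Since $(S_l)_{ii}$ is not constant, we get $c_1=c_2=0$, a contradiction. Hence $R=\Theta+\Gamma_G(\Theta)$ is positive definite on layer $l$.

In the model at one time, restricted to this neuron, $r$ therefore has a positive density on $\mathbb R^2$. Let $\ell$ be the log moment generating function of the law of $(g,\psi_l(g))$ tilted by $e^{-w^{\mathsf T}Rw/2}$. If $\Gamma_P(R)c=0$, then $c'\cdot\nabla\ell(r)=c\cdot r$ for all $r$. For a nonzero $c''\perp c$, it follows that
$$
\ell(sc'+tc'')=\ell(tc'')+\tfrac12(c\cdot c')s^2,\qquad c\cdot c'>0 .
$$
Under the tilted law, $c'\cdot w$ is then a nondegenerate Gaussian independent of $c''\cdot w$, so the support contains a line. But the support is the graph of the non-affine function $\psi_l$, a contradiction. ∎

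## B Products of Convolutions and Diagonal Matrices

Let $T=Lk$ and $H_l(\omega)=\sum_sK^l_se^{-\mathrm i\omega s}$. A *symbol* is a continuous function $g$ of $H=(H_1,\dots,H_D)$, of polynomial growth, with $g(\bar H)=\overline{g(H)}$. It acts on $\mathbb R^T$ as the real circulant matrix with eigenvalues $g(H(\omega))$.

The entries of $H_l(\omega)$ are independent Gaussians of variance $1/n_{l-1}$. Their pseudo-variances tend to zero outside a vanishing fraction of the frequencies. Hence, for continuous $h$ of polynomial growth,
$$
\frac1T\sum_\omega\mathbb E\,h(H(\omega))\to\mathbb E\,h(H).\tag{8}
$$

A *word* is a product $W=\Delta_0g_1\Delta_1\cdots g_p\Delta_p$, where the $g_i$ are symbols and the $\Delta_i$ are deterministic diagonal matrices with supremum and total variation at most $V$.

**Lemma 7.** (a) For each $\varepsilon>0$ there is a $C$, depending only on $\varepsilon$, $V$ and the symbols, such that for large $k$, all $t$ and all deterministic weights $c_s\in[0,1]$,
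$$
\mathbb E\sum_{s\ne t}c_sW_{ts}^2\le\varepsilon+\frac Ck\sum_{|s-t|\le Ck}c_s .
$$

(b) If the $\Delta_i$ come from fixed profiles, there is a profile $\nu$ such that
$$
\mathbb E\max_{s,t}|W_{ts}-\nu(t/k)1_{s=t}|^2\to0 .
$$
The map from the profiles to $\nu$ commutes with translations. If the profiles are restrictions of functions of bounded variation on $\mathbb R$, then $\nu$ converges locally uniformly as $L\to\infty$.

*Proof. Reduction to polynomials.* We use M. Riesz's theorem in its form for cyclic groups (Zygmund, 1959, Chapters VII and X). For $1<q<\infty$, restriction to a time interval is bounded on $L^q$ of the frequencies, uniformly in $T$. Each $\Delta_i$ is a combination of such restrictions with total weight $O(V)$, so it is also bounded on $L^q$.

The Fourier transform of $e_t$ has modulus one. Applying Hölder's inequality after each factor gives
$$
\max_t\|W^{\mathsf T}e_t\|\le C\prod_i\|g_i\|_{L^{2p}},
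$$
where the norms use normalized counting measure on the frequencies. Polynomials are dense in Gaussian $L^{2p}$. By (8) and telescoping, we can therefore replace the symbols by polynomials that do not depend on $L$. The resulting word $W'$ makes $\limsup_k\mathbb E\max_t\|(W-W')^{\mathsf T}e_t\|^2$ as small as we wish.

*Polynomial words.* By linearity, suppose that each $g_i$ is one scalar filter of the network or its transpose. Then $W_{ts}$ is a sum of products of $p$ Gaussian taps, with bounded coefficients. The sum runs over $\tau\in[0,k)^p$ with
$$
\textstyle\sum_i\pm\tau_i\equiv t-s\pmod T .
$$
In particular, $W$ has bandwidth at most $pk$.

Expand $\mathbb EW_{ts}^2$ by Wick's formula. Each pairing has $p$ free indices and weight $O(k^{-p})$. The displayed constraint leaves $O(k^{p-1})$ choices, unless every tap in the first copy is paired within that copy to a tap of opposite sign. Such pairings require $s=t$, and they also occur in $(\mathbb EW_{tt})^2$. Therefore
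$$
\mathbb EW_{ts}^2\le C/k\quad(s\ne t),\qquad\operatorname{Var}W_{tt}\le C/k .
$$
This proves (a).

By Gaussian hypercontractivity, the corresponding sixth moments are $O(k^{-3})$. There are only $L^2k^2$ entries, so their maximum tends to zero. Finally, up to $O(1/k)$, $\mathbb EW_{tt}$ is a finite combination of Riemann sums for integrals
$$
\int_{[0,1]^{p/2}}\prod_i\Delta_i\big(t/k+\ell_i(\tau)\big)\,d\tau ,
$$
where the $\ell_i$ are linear forms with integer coefficients. The convergence is uniform in $t$. The integrals are profiles, and on a compact set they do not depend on $L$ once $L$ is large. This proves (b). ∎

**Proof of Lemma 3.** Let $Q=\Theta+\Lambda^\flat$. By Lemma 2(d), every state vector satisfies $|w|^2\le C(|f|^2+w^*Qw)$. Thus $A^*A\preceq C(I+A^*QA)$ for every $H$, and $G^\flat=G(\Lambda^\flat)$ has a bounded symbol. We have
$$
G(\Lambda)=(G^\flat)^{1/2}\big[I+(G^\flat)^{1/2}(\Lambda-\Lambda^\flat)(G^\flat)^{1/2}\big]^{-1}(G^\flat)^{1/2}.
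$$
Approximate $1/(1+x)$ by polynomials on a bounded interval. This expresses $G(\Lambda)$ as a limit of polynomials in $G^\flat$ and $\Lambda$, in operator norm and uniformly in $k$, $L$, $K$ and $\Lambda$. So Lemma 7 applies to the blocks of $G$, and its part (b) extends to all profiles.

Part (b) of Lemma 3 now follows from Lemma 7(a) and
$$
G_{tt}(\Lambda')-G_{tt}(\Lambda)=\sum_{s\ne t}G_{ts}(\Lambda')(\Lambda_s-\Lambda'_s)G_{st}(\Lambda).
$$

Let $\nu$ be the limiting diagonal of $G$. For constant $\Lambda$, (8) gives $\nu=m_G(\Theta+\Lambda)$. In general $\nu\succeq m_G(\Theta+\Lambda_*)\succ0$. Define $\mathcal R_L[\lambda]=\nu^{-1}-I-\lambda$. It has the block form required for $\mathcal S$, because the law of the kernels is invariant under orthogonal changes of the channels in each layer.

Adding precision $B$ at time $t$ adds $B$ to $G_{tt}^{-1}$. So $G_{tt}^{-1}-I-\Lambda_t$ does not depend on $\Lambda_t$, and it is nondecreasing in the other $\Lambda_s$. This gives monotonicity, and positivity by comparison with the constant $\Lambda^\flat$. It also turns (b) into (3).

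Applying (3) to a translate of $\lambda$ shows that $\mathcal R_L[\lambda]$ is continuous when $\lambda$ has bounded variation. The resolvent identity gives the Lipschitz bound, which extends continuity to all profiles. The remaining claims follow from Lemma 7(b). ∎

## C State Evolution

### C.1 White fields and Gaussian fields

Fix $L$. Generate the latent signal, the noise and the randomness of the algorithm from i.i.d. standard Gaussians $\gamma_{t,a}$, where $a$ ranges over a finite set. Each latent entry is a square-integrable function of its own $\gamma_{t,a}$.

A *field* is a sequence, indexed by $k$, of random signals $X=(X_t)$. For fields and for sequences of random matrices, put
$$
\|X\|^2=\limsup_k\frac1T\sum_t\mathbb E|X_t|^2,\qquad\|M\|_2^2=\limsup_k\frac1T\,\mathbb E\|M\|_{\rm F}^2 .
$$
Fields at distance zero are identified. A diagonal argument shows that the space of fields is complete.

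The *limit law* of $X$ is the Wasserstein-2 limit of $(t/k,X_t)$, with $t$ uniform. We write $U$ for its first coordinate. Covariances of fields are limiting second moments conditional on $U$. If $h$ is square-integrable under the limit law, then $h(t/k,X_t)$ denotes the limit of the fields given by Lipschitz approximations of $h$. For Lipschitz functions, and for functions of $\gamma_t$ alone, this is the usual meaning.

Let $\mathcal A$ be the closure, in operator norm uniformly over $k$ and $K$, of the algebra generated by profiles and bounded symbols. By Lemma 7(b), each element of $\mathcal A$ is a profile plus a *flat* matrix, meaning one whose largest entry tends to zero in probability. Let $\bar{\mathcal A}$ be the closure of $\mathcal A$ in $\|\cdot\|_2$. It contains all symbols and is stable under multiplication by $\mathcal A$. We use the same names for block matrices with such entries.

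**Lemma 8.** There are closed linear spaces of fields $\mathcal W$ (*white*) and $\mathcal U$ (*Gaussian*), stable under multiplication by profiles, with the following properties.

(a) If $v$ is a vector of Gaussian fields, then $(\gamma,v)$ has a limit law. Given $U$, the vector $v$ is centered Gaussian and independent of $\gamma$.

(b) If $h(U,\gamma,v)$ is square-integrable under this law, with $\mathbb E[h\mid U]=0$ and $\mathbb E[hv\mid U]=0$, then $h(t/k,\gamma_t,v_t)$ is white.

(c) Let $f$ be a vector of white fields whose covariance is a profile $\nu$. The map $M\mapsto Mf$ extends continuously from $\mathcal A$ to a map $M\mapsto M\cdot f$ on $\bar{\mathcal A}$, and
$$
\frac1T\,\mathbb E\langle M\cdot f,M'\cdot f\rangle-\frac1T\,\mathbb E\operatorname{tr}(M\nu M'^{\mathsf T})\to0 .\tag{9}
$$
If $M\cdot f$ has zero covariance with $f$, then it is a Gaussian field.

*Proof.* We condition on the kernels. Here $o(1)$ denotes bounded quantities that tend to zero in probability.

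**Step 1: a tensor norm.** For a tensor with at least two indices, let $\|\cdot\|_*$ be the largest operator norm among the matrices obtained by splitting its indices into two nonempty sets.

This norm is submultiplicative when two such tensors are contracted along one index. Indeed, for any split of the remaining indices into inputs and outputs, one tensor has an input and the other has an output. Treat the contracted index as an output of the first and an input of the second. The contraction is then a composition of the two operators, each tensored with an identity.

A diagonal tensor $\sum_sc_se_s^{\otimes p}$ with $p\ge2$ has norm $\|c\|_\infty$.

**Step 2: trees.** Define families of tensors, indexed by $t$, recursively.

- A *basic branch* is $\kappa_t=e_{t,a}$.
- An *atom* is a basic branch, or a product $\pi_t=\kappa_t^1\otimes\dots\otimes\kappa^p_t$ of $p\ge2$ branches.
- A *mixed branch* is $\kappa_t=\sum_sM_{ts}\pi_s$, where $\pi$ is an atom and $M\in\mathcal A$ is flat.

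Write $[\kappa]$ for the multiple Wiener–Itô integral of $\kappa$ with respect to $\gamma$. Let $\mathcal W_0$ be spanned by the fields $[\pi_t]$ of atoms, multiplied by profiles. Let $\mathcal U_0$ be spanned by the fields of mixed branches. Let $\mathcal W$ and $\mathcal U$ be their closures.

By Step 1 and induction, every atom or branch has bounded $\|\cdot\|_*$ when $t$ is counted as an extra index. Contracting a diagonal tensor with the factors of an atom of order at least two gives
$$
\Big\|\sum_sc_s\pi_s\Big\|_*\le C\|c\|_\infty .\tag{10}
$$
In particular, $\max_t\|\kappa_t\|_*=o(1)$ for every branch of order at least two.

**Step 3: Wick products.** Fix $t$. The product formula (Janson, 1997) writes $[\kappa][\kappa^1\otimes\dots\otimes\kappa^p]$ as a sum over partial matchings between the indices of the two tensors. A nonempty matching gives a contraction of Euclidean norm $o(1)$ in each of three cases:

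- it uses only some indices of $\kappa$, and the norm is at most $C\|\kappa\|_*$;
- it uses some but not all indices of a factor $\kappa^i$, and the norm is at most $C\|\kappa^i\|_*$;
- it matches all of $\kappa$ with two or more whole factors, and the norm is at most $C\|\kappa\|_*$.

The remaining terms give
$$
[\kappa]\Big[\bigotimes_i\kappa^i\Big]=\Big[\kappa\otimes\bigotimes_i\kappa^i\Big]+\sum_i\mathbb E\big([\kappa][\kappa^i]\,\big|\,K\big)\Big[\bigotimes_{j\ne i}\kappa^j\Big]+o(1).
$$
By hypercontractivity, the error is small in every $L^q$, uniformly in $t$. This is the recursion for multivariate Hermite polynomials. So $[\bigotimes_i\kappa^i]$ equals, up to $o(1)$, the Hermite (Wick) polynomial in the variables $[\kappa^i]$ formed with their covariance.

**Step 4: covariances.** Call a matrix *negligible* if it has bounded operator norm and $\|\cdot\|_2=0$. We claim that, for atoms $\pi,\pi'$ of equal order and any permutation $\sigma$ of the indices, the matrix
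$$
\Sigma_{st}=\langle\pi_s,\sigma\pi'_t\rangle
$$
is a profile plus a negligible matrix. For branches of the same order, the corresponding matrix is then an element of $\mathcal A$ plus a negligible one.

All these matrices have bounded operator norm, by Step 2. We use induction on the order, the case of order one being clear.

If $\sigma$ matches factors to factors, then $\Sigma$ is an entrywise product of at least two such matrices for branches of lower order. Each is a profile plus a flat matrix plus a negligible one. An entrywise product of bounded matrices is negligible if one factor is negligible, if two are flat, or if one is flat and another diagonal. The claim follows.

Otherwise, some factor on one side is cut by a split of the indices across which the other side is a product. Thus $\max|\Sigma_{st}|=o(1)$. Since $\pi_s$ is a product, (10) gives
$$
\sum_t\Sigma_{st}^2=\Big\langle\pi_s,\sigma\sum_t\Sigma_{st}\pi'_t\Big\rangle\le C\max_t|\Sigma_{st}|=o(1).
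$$
So $\Sigma$ is negligible, which proves the claim. Covariances of integrals are finite sums of these matrices over $\sigma$.

**Step 5: conclusion.** Let $v$ have entries in $\mathcal U_0$. By Step 4, the covariance of $v_t$ converges, on average over $t$, to a profile. Its covariance with $\gamma_t$ vanishes by flatness. By Step 3, all nonconstant Wick polynomials in $(\gamma_t,v_t)$ have mean $o(1)$, so all moments converge to Gaussian moments. Taking closures proves (a).

For (b), approximate $h$ by a Lipschitz function, and $v$ by a vector $v'$ with entries in $\mathcal U_0$. Then approximate the result by a polynomial $h'(\gamma,v')$ whose coefficients are step functions of $U$. By (a) and the convergence of moments, we can make $h'$ within $\varepsilon$ of $h$, both in the limit law and as a field.

Expand $h'$ in Wick polynomials. Given $U$, the function $h$ is orthogonal to $1$ and $v'$, because $\mathbb E[v'\mid U,\gamma,v]$ is linear in $v$. So the constant term and the terms of degree one in $v'$ alone have total norm at most $\varepsilon$. All other terms lie in $\mathcal W_0$, by Step 3. This proves (b).

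For (c), first let $f$ have entries in $\mathcal W_0$ and let $M,M'\in\mathcal A$. Step 4 gives (9). Splitting $M$ into a profile $\Delta$ and a flat matrix gives $Mf=\Delta f+v$, where $v$ is Gaussian and uncorrelated with all white fields. Both statements extend to $f$ with entries in $\mathcal W$, because $M$ and $M'$ are bounded.

Since $\nu$ is bounded, (9) gives $\|Mf\|\le C\|M\|_2$, and hence the extension to $\bar{\mathcal A}$. The orthogonal decomposition passes to the limit. Its first part vanishes when $M\cdot f$ is uncorrelated with $f$. ∎

### C.2 Proof of Lemma 6

**The network.** We show by induction on $l$ that $z^l$ is a Gaussian field, that $f$ is white with covariance $I$, and that $w=\mathbf A\cdot f$. The field $f^0$ is white by Lemma 8(b).

Replace the symbol $H_l$ by a bounded continuous truncation $\tilde H_l$. Since $K^l$ is independent of $x^{l-1}$, the squared norm of the resulting change in $z^l$ is at most
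$$
\sup_{k,\omega}\mathbb E|H_l(\omega)-\tilde H_l(\omega)|^2\;\|x^{l-1}\|^2 .
$$
This tends to zero as the truncation is removed. So $z^l$ is the corresponding component of $\mathbf A\cdot f$.

By (8), (9) and $\mathbb EAA^*=I$, the field $z^l$ has covariance $I$ and is uncorrelated with the earlier layers. By Lemma 8(c,a), it is Gaussian and independent of them in the limit law. By Lemma 8(b), $f^l=\psi_l(z^l)$ is white. This completes the induction. In particular, the limit law of $w$ is the model at one time.

**One round.** Suppose that
$$
p=\lambda w+e,\qquad(f,\xi,e)\text{ is white with covariance }\operatorname{diag}(I,I,\lambda).\tag{11}
$$
This holds initially, with $\lambda=0$ and $e=0$. Put $\delta=G(\lambda)(p+\Theta^{1/2}y)-w$.

After the first round, $G(\lambda)\in\mathcal A$. In the first round, $G(0)$ is a symbol that may be unbounded, and we define $\delta$ as the limit over bounded truncations, which exists by (8) and (9). In both cases $\delta=M\cdot(f,\xi,e)$ for some $M\in\bar{\mathcal A}$.

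By (9), all second moments are those of the model in which $f,\xi,e$ are independent white Gaussian noises. In that model, $\delta$ is the error of the posterior mean. With $m=(I+R+\lambda)^{-1}$, Lemma 3(a), or (8) in the first round, gives
$$
\operatorname{Cov}(\delta)=m,\quad\operatorname{Cov}(\delta,w)=-m,\quad\operatorname{Cov}(\delta,e)=m\lambda,\quad\operatorname{Cov}(\delta,\xi)=m\Theta^{1/2}.
$$

Now (5) reads $r=Rw+n$, where $n=w+m^{-1}\delta-e$. These covariances show that $\operatorname{Cov}(n)=R$, and that $v=n-\Theta^{1/2}\xi$ is uncorrelated with $w$, $\xi$ and $e$. By Lemma 8(c), $v$ is a Gaussian field. Apply Lemma 8(a) to $(z^1,\dots,z^D,v)$. In the limit law, given $U$, the noise $n$ is $\mathcal N(0,R(U))$ and independent of $w$. Hence $\hat w$ has error covariance $m_P(R(U))$.

Off the seed, Lemma 1(c) gives $p^{\rm new}=\Gamma_P(R)w+e'$. Here $e'$ is centered, has covariance $\Gamma_P(R)$, and is uncorrelated with $w$ and $n$. It depends on the Gaussian vector $(\xi,v)$ only through $n$, so it is also uncorrelated with $\xi$ and $v$. By Lemma 8(b), it is white. On the seed, the added noise is white by construction. So (11) holds for the next profile in (4).

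**Implementation.** There are finitely many steps. Replace each application of $\eta$ by a Lipschitz piecewise linear approximation, and each profile by a step function. Replace $G(0)$ by a bounded truncation, and each later $G(\lambda)$ by a fixed polynomial in $G^\flat$ and $\lambda$.

Each replacement is Lipschitz for the field norm, and can be made arbitrarily accurate on its ideal input. Choosing the accuracies from the last step backward makes the output arbitrarily close to $\hat w$. Every step is now a pointwise operation or a block circulant multiplication. The fast Fourier transform gives a total cost of $O(T\log T)$. ∎
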